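\documentclass[conference,a4paper,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newenvironment{pf}[1][Proof]{\noindent{\bf #1: }}{\hfill$\blacksquare$\par\medskip}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\dist}{\mathrm{dist}}

\begin{document}
\title{Noise Tolerance Forces Targeted Adversarial Fragility\\ under Arbitrary Nonlinear Compression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Xie, Yi, Xu and Mudumbai proposed that AI classifiers are fragile because they compress $N$ inputs into $M\ll N$ features. For random linear compression, they showed that a perturbation of relative size $\sqrt{M/N}$ reaches any target label. We prove this law for \emph{every} compression function, for Gaussian codewords and up to logarithmic factors at any fixed signal-to-noise ratio (SNR). No continuity or bound on precision is needed. It suffices that the decision regions come from a class of VC dimension $O(M)$ and that the target is recognized under random noise. The bound grows only polynomially with the SNR, and we show that polynomial growth is unavoidable. At fixed SNR, an attack can be computed in polynomial time by querying output labels.
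\end{abstract}

\section{Introduction}
Classifiers for speech and images keep working under heavy random noise. Yet a far weaker perturbation can make them output a label of the attacker's choosing, even a whole sentence. Xie \emph{et al.} \cite{xie} attributed this to compression: the decision depends on the input $y\in\R^N$ only through features $h(y)\in\R^M$. When $h$ is a Gaussian matrix, they proved that a fraction $\sqrt{M/N}$ of the distance to the target suffices. For nonlinear $h$, they compared worst-case and average sensitivity to infinitesimal perturbations. That comparison does not show that the target is ever reached. The follow-up \cite{gao} develops the explanation further and computes attack sizes for particular networks and data models.

The other general theories of fragility do not close this gap. Concentration of measure places most inputs near any region of large volume \cite{fawzi,mdm}. Its targeted version \cite{goradel} therefore assumes a bound on the volume of the target region, and its algorithmic version \cite{emm} takes time polynomial in the inverse volume. Counting gives such a bound for parameters of limited precision, but the bound degrades as the precision grows. Laws of robustness \cite{bs,berg,shmalo} and the Ramsey-theoretic obstructions of \cite{bkt} limit Lipschitz constants or margins, and do not let the attacker choose among many labels. Gromov's waist inequality \cite{gromov} gives a continuous $h$ one fiber close to most inputs, but typical fibers can be tiny \cite{ag}. In fact the targeted law is false for nonlinear $h$ without a further hypothesis, since one real feature can encode the input to any accuracy.

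In this paper, we show that the missing hypothesis is tolerance to random noise. Put $S=1+\mathrm{SNR}$, and let the decision regions come from a class of VC dimension $d$. A linear test on $M$ arbitrary features has $d\le M+1$. We prove that a target recognized under noise can be reached from a typical signal of another label by a perturbation of norm
\[
\sqrt{dS\min\{d,S\}},
\]
up to a logarithmic factor. The signals themselves are at distance of order $\sqrt N$. Thus, under compression, accuracy in noise \emph{implies} targeted fragility. We also give an example that needs $\sqrt{dS}$, up to a logarithm. We know of no earlier bound on targeted attacks for arbitrary $h$ that is free of assumptions on volume and precision.

The proof rotates the target codeword into the source codeword, as in the Maurey--Pisier argument \cite{pisier}, and steers so as to keep the decision unchanged. Steering is cheap while the position and velocity look Gaussian. But steering makes them less Gaussian, and a direct analysis loses a factor $e^{O(S)}$. Our main device is to restore their distribution after every short step. Among the ideas that we borrow are interpolation with a moving exponent \cite{gross,guerra} and the use of momentum to outrun diffusion \cite{dhn}. The special case of disjoint regions is close to the hypercontractive lower bounds for locality-sensitive hashing \cite{owz}.

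The result also bears on the defense of \cite{xie}, which compares the input with a reconstructed codeword. Any such check must use nearly all $N$ dimensions to resist perturbations comparable to the signal. Our theorems have three limitations. The signals are Gaussian, or Lipschitz images of Gaussians. A factor $\sqrt{\min\{d,S\}}$ separates the upper and lower bounds. Finally, our efficient attack keeps the factor $e^{O(S)}$ that our existence theorem removes.

\section{Problem Statement}
Let $\gamma$ be the standard Gaussian measure on $\R^N$. The labels $1,\dots,K$ have independent codewords $c_1,\dots,c_K\sim\gamma$. A \emph{signal with label $i$} is
\begin{equation}\label{eq:signal}
x=\rho c_i+\sqrt{1-\rho^2}\,v,\qquad 0\le\rho<1,
\end{equation}
where the independent vector $v\sim\gamma$ represents noise and nuisance parameters. Thus $S=1/(1-\rho^2)$. Write
\[
T_rf(c)=\int f(rc+\sqrt{1-r^2}\,v)\,\gamma(dv),
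\]
so that $T_rT_{r'}=T_{rr'}$. A decision region $A$ \emph{tolerates noise at $c$} if $T_\rho1_A(c)>1/2$. If $A$ is the region of the target label, the cost of a targeted attack is $\dist(x,A)$. For the uncompressed minimum-distance decoder, this cost is at least of order $\rho\sqrt N$.

A compressed classifier is $q=g\circ h$. Here $h:\R^N\to\R^M$ is any Borel map fixed before the codewords are drawn, like the matrix in \cite{xie} or a pretrained encoder. The decision function $g$ may depend on the codewords. We measure compression in two ways. The first is the VC dimension $d$ of the possible regions of one label. The second is the \emph{graph dimension} $V$, the VC dimension of the possible sets $\{(y,j):q(y)=j\}$. We take $d,V\ge1$. Throughout, $C$ denotes universal constants.

\begin{itemize}
\item A threshold on a linear score, or on a Euclidean distance between features, has $d\le M+1$.
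\item Suppose that $q$ returns the label $l$ with strictly largest score $\langle h'(c_l),h(y)\rangle$, for any fixed $h'$. Condition on the codewords other than the source and target. Their largest score is then one more fixed feature, and the target region is an intersection of two halfspaces. Hence $d\le CM$, however large $K$ is.
\item A freely trained softmax layer has $P=K(M+1)$ parameters. Its agreement with $n\ge P$ labeled points is determined by the signs of $nK$ linear forms in these parameters. There are at most $(CnK/P)^P$ sign patterns, so $V\le CKM\log K$.
\end{itemize}

A family of Borel functions $\R^N\to[0,1]$ has \emph{covering dimension at most $d$} if it contains a $\xi$-net in $L^2(\mu)$ of size at most $(2/\xi)^d$, for every probability measure $\mu$ and every $\xi\in(0,1]$. A class of VC dimension $d$ has covering dimension at most $Cd$ \cite{haussler}.

We write $D$ for relative entropy. Besides its chain rule, convexity and data processing inequality, we use the following standard facts. For (a)--(c), see \cite{blm}.
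\begin{enumerate}
\item[(a)] For $\psi$ bounded below, $\E_Q\psi\le D(Q\|P)+\log\E_Pe^\psi$. For bounded $\psi$, equality holds when $dQ\propto e^\psi dP$.
\item[(b)] A $1$-Lipschitz function exceeds its $\gamma$-mean by more than $t$ with probability at most $e^{-t^2/2}$.
\item[(c)] (Dudley) If a subset $U$ of the unit ball has $\xi$-nets of size $n(\xi)$, then $\int\sup_{u\in U}|b\cdot u|\,\gamma(db)\le C\int_0^1\sqrt{\log(2n(\xi))}\,d\xi$.
\item[(d)] (Talagrand \cite{talagrand}) Every law $\nu$ has a coupling with $\gamma$ of mean squared distance at most $2D(\nu\|\gamma)$.
\item[(e)] (Nelson \cite{nelson}) If $p\ge2$ and $\tau^2\le1/(p-1)$, then $\|T_\tau f\|_{L^p(\gamma)}\le\|f\|_{L^2(\gamma)}$.
\item[(f)] (Fan \cite{fan}) Let $X$ be compact and convex, and let $Y$ be convex. If $\mathcal L$ is convex and lower semicontinuous on $X$ and concave on $Y$, then $\min_X\sup_Y\mathcal L=\sup_Y\min_X\mathcal L$.
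\end{enumerate}
All spaces are standard Borel, random functions are jointly measurable, and we enlarge the probability space as needed. A \emph{fresh} vector has law $\gamma$ and is independent of everything introduced before it.

\section{Theoretical Analysis}

\subsection{Classifiers with Arbitrary Compression Functions}

\begin{theorem}\label{thm:main}
The following statements hold for all $N$, $K\ge2$ and $0<\epsilon\le1/2$.\\
1) Let $\mathcal A$ be a fixed class of Borel sets of VC dimension at most $d$, and let $i\ne j$. Put
\[
m=d+\log(1/\epsilon),\qquad R^2=C\,mS\min\{m,S\}\log(2mS).
\]
With probability at least $1-\epsilon$ over $(c_i,c_j)$, the following holds for \emph{every} $A\in\mathcal A$ that tolerates noise at $c_j$. A signal $x$ with label $i$ satisfies
\[
\Prob_v\big(\dist(x,A)>R+t\big)\le e^{-t^2/2}\qquad\text{for all }t\ge0.
\]
2) Let $q$ be chosen from a fixed family of graph dimension at most $V$, by any rule that sees all the codewords. Let $\mathrm{Acc}$ be its accuracy, averaged over the codewords, the noise and a uniform label. Let $i\ne j$ be a uniformly random pair, and let $x$ be a signal with label $i$. Then an attacker who knows $q$, the codewords, $i$, $j$ and $x$ has a randomized perturbation $w$ with
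\[
\Prob\big(q(x+w)=j\big)\ge\mathrm{Acc}-\epsilon,\qquad
\E\|w\|^2\le CS^2\,\frac VK\,\log\frac{2VS}{\epsilon}.
\]
3) In 2), $x+w$ has exactly the law $\gamma$ of an unattacked signal. Hence any detector chosen independently of the codewords flags it at its false-alarm rate.
\end{theorem}

Replacing $\epsilon$ by $\epsilon/K^2$ in part 1) covers all pairs of labels at once. For a softmax layer at fixed SNR, part 2) gives attacks of size $\sqrt M$, up to logarithms, that succeed essentially as often as the classifier does. Part 2) also allows $h$ to be trained, provided that this is counted in $V$. If signals are produced from \eqref{eq:signal} by an $L$-Lipschitz synthesis map, we can absorb that map into $h$. The attack is then at most $L$ times larger.

A consistency check after classification only changes the accepted region $A$. Suppose that a classifier with such a check tolerates noise at a fixed SNR and resists targeted attacks of size $\Omega(\sqrt N)$. By part 1), its regions need VC dimension $\Omega(N/\log N)$. The balls around full codewords used in \cite{xie} have VC dimension $N+1$, which is therefore nearly optimal.

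We derive Theorem \ref{thm:main} from a transport inequality. Fix $B\ge0$. Call a random pair in $\R^N\times\R^N$ \emph{admissible} if its law has density at most $e^B$ with respect to $\gamma\otimes\gamma$.

\begin{theorem}\label{thm:transport}
Let $(c,c')$ be admissible. Let $f$ be a random member of a fixed family $\mathcal F$ of covering dimension at most $d$, depending on $(c,c')$ in any way. Put $m=d+B$ and let $0<\epsilon\le1/2$. Then there are a fresh $v$ and a random vector $y$ such that, with $x=\rho c'+\sqrt{1-\rho^2}\,v$,
\[
\E f(y)\ge\E\,T_\rho f(c)-\epsilon,\qquad
\E\|y-x\|^2\le C\,mS\min\{m,S\}\log\frac{2mS}{\epsilon}.
\]
Moreover, $y$ has the same law as $\rho c+\sqrt{1-\rho^2}\,v$.
\end{theorem}

\begin{pf}[Proof of Theorem \ref{thm:main}]
1) Let $\mathcal B$ be the set of pairs $(c,c')$ for which some $A\in\mathcal A$ satisfies
\[
T_\rho1_A(c)>1/2\quad\text{and}\quad T_\rho[\dist(\cdot,A)](c')>R.
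\]
Outside $\mathcal B$, the conclusion follows from (b). For each $A$, the two conditions define an open set. So countably many $A$ account for all of $\mathcal B$, and we can choose a witness $A$ measurably.

Suppose that $\mathcal B$ has probability greater than $\epsilon$, and draw $(c,c')$ conditioned on $\mathcal B$. Apply Theorem \ref{thm:transport} with $f=1_A$, $B=\log(1/\epsilon)$ and error $1/4$. We get $\Prob(y\in A)\ge1/4$ and $\E\|y-x\|^2\le R_0^2$, where $3R_0+3\le R$ if the constant in $R$ is large enough. Markov's inequality gives
\[
\Prob(\dist(x,A)\le3R_0)\ge1/4-1/9.
\]
But given $(c,c',A)$, this distance is a $1$-Lipschitz function of $v$ with mean above $3R_0+3$. By (b), the probability is at most $e^{-9/2}$, a contradiction.

2) Draw $k=\lfloor K/2\rfloor$ disjoint ordered pairs of labels $(i_l,j_l)$ uniformly, and condition on them. In $\R^{kN}$, put $c=(c_{j_l})_l$, $c'=(c_{i_l})_l$ and
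\[
f(y_1,\dots,y_k)=\frac1k\sum_{l=1}^k1[q(y_l)=j_l].
\]
Let $\mu$ be any law on $\R^{kN}$, with marginals $\mu_l$. By Jensen's inequality, the $L^2(\mu)$ distance between two such functions is at most the $L^2$ distance between the two graphs under $k^{-1}\sum_l\mu_l\otimes\delta_{j_l}$. So these functions have covering dimension at most $CV$.

Apply Theorem \ref{thm:transport} with $B=0$. Pick $l$ uniformly, and take $(i_l,j_l)$ as the pair, $x_l$ as the signal and $w=y_l-x_l$. Averaging over the pairs turns $\E T_\rho f(c)$ into $\mathrm{Acc}$, and $\E\|w\|^2=\E\|y-x\|^2/k$. The attacker samples $w$ from its conditional law given what it knows.

3) Since $c$ is standard Gaussian, so is $y$, and hence so is $y_l$.
\end{pf}

\subsection{Steering a Codeword toward the Attacked Signal}
We now prove Theorem \ref{thm:transport}. Throughout, $m=d+B$ and $\lambda\ge2$. The first lemma says that a nearly Gaussian velocity is nearly orthogonal to every gradient that the classifier can present.

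\begin{lemma}\label{lem:width}
Let $\mathcal G$ be a family of continuous vector fields on $\R^N$. Suppose that for all $z$ and $\xi\in(0,1]$, the set $\{G(z):G\in\mathcal G\}$ has a $\xi$-net of size at most $(2\lambda/\xi)^d$. If the law of $(z,b)$ has relative entropy at most $H$ with respect to some product $\mu\otimes\gamma$, then
\[
\E\sup_{G\in\mathcal G}\frac{(b\cdot G(z))^2}{1+\|G(z)\|^2}\le4H+Cd\log\lambda .
\]
\end{lemma}

\begin{pf}
Let $\Psi(z,b)$ be the square root of the supremum. The map $G\mapsto G/\sqrt{1+\|G\|^2}$ is $1$-Lipschitz and takes values in the unit ball. So $\Psi(z,\cdot)$ is $1$-Lipschitz, and by (c) its $\gamma$-mean $\alpha$ is at most $C\sqrt{d\log\lambda}$. We have $\Psi^2\le3\alpha^2+\frac32(\Psi-\alpha)_+^2$. Integrating the tail bound (b) gives $\int e^{\Psi^2/4}d\gamma\le4e^{3\alpha^2/4}$. Now apply (a) to $\Psi^2/4$.
\end{pf}

The covering hypothesis will come from the identity
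\begin{equation}\label{eq:grad}
\sigma\nabla_z\int f(z+\sigma v)\,\gamma(dv)=\int v f(z+\sigma v)\,\gamma(dv).
\end{equation}
By Bessel's inequality, the right side is a $1$-Lipschitz function of $f\in L^2(\mathcal N(z,\sigma^2I))$.

For a position $a$ and a velocity $b$, define the rotation
\[
a_\theta=a\cos\theta+b\sin\theta,\qquad b_\theta=-a\sin\theta+b\cos\theta .
\]
It preserves admissibility. In the next two lemmas, $(a,b)$ is admissible and $f\in\mathcal F$ may depend on it in any way. Each lemma imitates a small rotation while keeping the acceptance probability and returning an admissible pair. The first one spends a little of the noise.

\begin{lemma}\label{lem:noisy}
Let $0\le r'\le r<1$, $s=\sqrt{1-r^2}$, $0\le\delta\le s$ and $F=T_{r'}f$. There are a fresh $v$ and an admissible pair $(a',b')$ such that $a'$ has the law of $ra+sv$, and
\[
\E F(a')\ge\E\,T_rF(a)-\frac{Cm\log\lambda}{\lambda},\qquad
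\E\|(a',b')-(ra_\delta+sv,\;b_\delta)\|^2\le Cm\log\lambda .
\]
\end{lemma}

\begin{pf}
Let $\omega$ denote all the variables introduced so far, including $f,a,b$.

\emph{Step 1: interpolation.} Fix $\kappa\in[0,\lambda]$ and a deterministic $\phi\in C_c^\infty(\R^N)$. Put $\psi=\kappa F+\phi$. For $t\in[0,1]$, define
\[
\psi_t(z)=\int\psi(z+s\sqrt{1-t}\,u)\,\gamma(du),\qquad
z_t=ra_{t\delta}+s\sqrt t\,v,\qquad\beta_t=e^{2(t-1)},
\]
\[
J(t)=\frac1{\beta_t}\,\E\log\int e^{\beta_t\psi_t(z_t)}\gamma(dv).
\]
Let $Q_t$ be the law of $(\omega,v)$ under which $\omega$ keeps its law and $v$ has conditional $\gamma$-density proportional to $e^{\beta_t\psi_t(z_t)}$. Let $D_t$ be the expected relative entropy of this conditional law with respect to $\gamma$. Put $G=s\nabla\psi_t(z_t)$.

The derivatives of $\psi$ are bounded uniformly in $f$, so we may differentiate under the integrals. The growing variance of $z_t$ contributes $\frac{s^2}2\E_{Q_t}[\Delta\psi_t+\beta_t\|\nabla\psi_t\|^2]$. Its Laplacian cancels against $\partial_t\psi_t=-\frac{s^2}2\Delta\psi_t$. The exponent contributes $\beta_t'D_t/\beta_t^2$. Together with the motion of the center, this gives
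\begin{equation}\label{eq:Jprime}
J'(t)=\E_{Q_t}\Big[\frac{r\delta}{s}\,b_{t\delta}\cdot G+\frac{\beta_t}2\|G\|^2\Big]+\frac{2D_t}{\beta_t}.
\end{equation}
Since $r\delta\le s$, the arithmetic--geometric mean inequality bounds the bracket from below by
\begin{equation}\label{eq:amgm}
-\frac1{2\beta_t}\,\frac{(b_{t\delta}\cdot G)^2}{1+\|G\|^2}-\frac{\beta_t}2 .
\end{equation}

We check the hypotheses of Lemma \ref{lem:width}. The part of $\psi_t(z)$ that depends on $f$ is $\kappa\int f(r'z+\sigma u)\gamma(du)$, with $\sigma^2\ge1-r'^2\ge s^2$. By \eqref{eq:grad}, $s\nabla\psi_t(z)$ is a $\lambda$-Lipschitz function of $f$, which gives the required nets. Under $Q_t$, the triple $(a,b,v)$ has relative entropy at most $B+D_t$ with respect to $\gamma^{\otimes3}$. Under $\gamma^{\otimes3}$, the vector $b_{t\delta}$ is standard and independent of $z_t$. So the lemma applies with $H=B+D_t$.

The resulting term $-2D_t/\beta_t$ in \eqref{eq:amgm} cancels the last term of \eqref{eq:Jprime}. As $e^{-2}\le\beta_t\le1$, we obtain
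\begin{equation}\label{eq:J}
J(1)\ge J(0)-W,\qquad W=Cm\log\lambda,
\end{equation}
uniformly in $\kappa$ and $\phi$.

\emph{Step 2: fixing the law of the position.} Consider conditional $\gamma$-densities $\pi(\omega,\cdot)$. Given $\pi$, draw $v'$ from it and set $a'=ra_\delta+sv'$. Put $H(\pi)=\E\int\pi\log\pi\,d\gamma$ and
\[
\mathcal L(\pi;\kappa,\phi)=H(\pi)+\kappa\big(\E T_rF(a)-\E F(a')\big)+\E T_r\phi(a)-\E\phi(a').
\]
By (a) and \eqref{eq:J}, $\min_\pi\mathcal L=J(0)-J(1)\le W$.

The function $\mathcal L$ is affine in $(\kappa,\phi)$. It is convex and weakly lower semicontinuous in $\pi\in L^1$. The sublevel sets of $H$ are closed, convex and uniformly integrable, hence weakly compact. If $|\phi|\le k$, the minimizer $\pi\propto e^\psi$ has $H\le\lambda+2k$. Applying (f) on this sublevel set shows that
\[
\Pi_k=\{\pi:\ \mathcal L(\pi;\kappa,\phi)\le W\text{ for all }\kappa\in[0,\lambda],\ |\phi|\le k\}
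\]
is nonempty. The sets $\Pi_k$ are nested and weakly compact, so some $\pi$ lies in all of them.

Fix this $\pi$. Taking $\phi=0$ gives $H(\pi)\le W$ and $\E F(a')\ge\E T_rF(a)-W/\lambda$. Scaling $\phi$ gives $\E\phi(a')=\E T_r\phi(a)$ for all $\phi$. Thus $a'$ has the stated law, whose $\gamma$-density is at most $e^B$. By (d), conditionally on $\omega$, we can couple $v'$ with a fresh $v$ so that $\E\|v'-v\|^2\le2W$.

\emph{Step 3: resetting the velocity.} The triple $(a,b,v')$ has relative entropy at most $B+W$ with respect to $\gamma^{\otimes3}$. So the same bound holds for $(a',b_\delta)$ with respect to $\gamma\otimes\gamma$. Apply the chain rule, and then (d) conditionally on $a'$. We get $b'\sim\gamma$, independent of $a'$, with $\E\|b'-b_\delta\|^2\le2(B+W)$. The pair $(a',b')$ is admissible.
\end{pf}

The second kind of step spends no noise, but its length shrinks with the dimension.

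\begin{lemma}\label{lem:bounce}
Let $0\le\delta\le(4mS)^{-1/2}$. There is an admissible pair $(a',b')$ such that $a'$ has the law of $a$, and
\[
\E\,T_\rho f(a')\ge\E\,T_\rho f(a)-\frac C{\sqrt\lambda},\qquad
\E\|(a',b')-(a_{2\delta},b_{2\delta})\|^2\le Cm\log\lambda .
\]
\end{lemma}

\begin{pf}
Put $(z,u)=(a_\delta,b_\delta)$, so that $a=z\cos\delta-u\sin\delta$. Put $\sigma^2=1-\rho^2\cos^2\delta$ and $\mu_z=\mathcal N(\rho z\cos\delta,\sigma^2I)$. Choose a $(2/\lambda)$-net $\{f_{z,l}\}$ of $\mathcal F$ in $L^2(\mu_z)$ with at most $(2\lambda)^d$ members. To do this measurably in $z$, take the first suitable tuple from a countable $L^2(\gamma)$-dense subfamily. Let $l$ be the first index with $f_{z,l}$ within $2/\lambda$ of $f$.

Let $\nu$ be the conditional law of $u$ given $(z,l)$. The chain rule gives $\E D(\nu\|\gamma)\le B+d\log(2\lambda)$. Apply (d) to both $\nu$ and its reflection in the origin, and join the two couplings. We obtain $u'$ such that $-u'$ has conditional law $\nu$ and
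\[
\E\|u'-u\|^2\le8\big(B+d\log(2\lambda)\big).
\]
Let $(a',b')$ be the rotation of $(z,u')$ by $\delta$. Its distance from $(a_{2\delta},b_{2\delta})$ is $\|u'-u\|$. Also $(z,l,a',-b')$ has the same law as $(z,l,a,b)$. This proves admissibility and the claim on the law of $a'$. It also gives $\E T_\rho f_{z,l}(a')=\E T_\rho f_{z,l}(a)$. Therefore $|\E T_\rho f(a')-\E T_\rho f(a)|\le2\,\E\,\Xi(z,u)$, where
\[
\Xi(z,u)=\sup\big\{|T_\rho(f_1-f_2)(z\cos\delta-u\sin\delta)|:\ f_1,f_2\in\mathcal F,\ \|f_1-f_2\|_{L^2(\mu_z)}\le2/\lambda\big\}.
\]

Fix $z$ and put $p=4m$. For a bounded function $\varphi$, let $\tilde\varphi(y)=\varphi(\rho z\cos\delta+\sigma y)$. Then
\[
T_\rho\varphi(z\cos\delta-u\sin\delta)=T_\tau\tilde\varphi(-u),\qquad\tau=\frac{\rho\sin\delta}{\sigma}\le\delta\sqrt S\le p^{-1/2}.
\]
By (e), this function of $u$ has $L^p(\gamma)$ norm at most $\|\varphi\|_{L^2(\mu_z)}$.

Now expand $f_1-f_2$ as a telescoping series along nets of radii $\xi_k=2^{-k}/\lambda$, $k\ge0$. Level $k$ has at most two terms. Each has norm at most $4\xi_k$ and lies in a fixed set of size at most $(2/\xi_k)^{2d}$. After $T_\tau$ is applied, the series converges pointwise. A maximum of $n$ functions costs at most a factor $n^{1/p}$ in $L^p$, and $2d/p\le1/2$. Hence
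\[
\|\Xi(z,\cdot)\|_{L^p(\gamma)}\le\sum_{k\ge0}8\xi_k(2/\xi_k)^{1/2}\le C/\sqrt\lambda .
\]
Since $(z,u)$ is admissible, $\E\Xi\le(\E\Xi^p)^{1/p}\le Ce^{B/p}/\sqrt\lambda$. Finally, $B/p\le1/4$.
\end{pf}

\begin{pf}[Proof of Theorem \ref{thm:transport}]
Take $\lambda=C_1(mS/\epsilon)^2$ with $C_1$ a large constant. We give one construction for each term of the minimum.

\emph{First construction.} Put $n=\lceil16S\rceil$, $r=e^{-1/(4Sn)}$, $s=\sqrt{1-r^2}$ and $\rho_*=\rho/r^n$. Since $\rho\le e^{-1/(2S)}=r^{2n}$, we have $\rho_*\le r$. Since $s^2\ge1/(4Sn)$, we have $ns\ge2$.

Consider first the unsteered process, started at $(c,b^0)$, whose $k$th step is
\[
(\bar a,\bar b)\mapsto(r\bar a_{\delta_k}+sv_k,\ \bar b_{\delta_k}).
\]
The coefficients of $c$ in $(\bar a,\bar b)$ form a positive multiple of $(\cos\theta,-\sin\theta)$, with $\theta=0$ at the start. A rotation adds $\delta_k$ to $\theta$, and the factor $r$ only moves $\theta$ toward $\pi/2$. Choose $\delta_k=\min\{s,\pi/2-\theta\}$. Then $\theta=\pi/2$ after $n$ steps, so
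\[
\bar a^n=\chi b^0+\zeta .
\]
Here $\chi$ is deterministic and $\zeta$ is a linear combination of the $v_k$. The steps preserve $\gamma\otimes\gamma$, so $\zeta$ has covariance $(1-\chi^2)I$. The product of the $n$ linear parts is a $2\times2$ matrix with first row $(0,\chi)$ and singular values at least $r^n$. Hence $|\chi|\ge r^n$.

We may therefore choose $b^0=\alpha c'+\sqrt{1-\alpha^2}\,v_0$, with $\alpha=r^n/\chi$ and $v_0$ fresh. The pair $(a^0,b^0)=(c,b^0)$ is admissible. For $k=1,\dots,n$, apply Lemma \ref{lem:noisy} with angle $\delta_k$ and $r'=r^{n-k}\rho_*$. This gives $(a^k,b^k)$ and the fresh vector $v_k$, which we also use in the unsteered process. With a last fresh vector $v_*$, set
\[
y=\rho_*a^n+\sqrt{1-\rho_*^2}\,v_*,\qquad x=\rho_*\bar a^n+\sqrt{1-\rho_*^2}\,v_*.
\]
The coefficient of $c'$ in $x$ is $\rho_*\chi\alpha=\rho$. The rest of $x$ is a combination of fresh vectors with covariance $(1-\rho^2)I$, so $x$ has the required form. The law of $y$ is correct by Lemma \ref{lem:noisy}. The acceptance bounds telescope to
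\[
\E f(y)\ge\E T_\rho f(c)-Cnm(\log\lambda)/\lambda\ge\E T_\rho f(c)-\epsilon .
\]
The linear part of each step is a contraction, so the errors at worst add in $L^2$. Thus $\E\|y-x\|^2\le Cn^2m\log\lambda\le CmS^2\log\lambda$.

\emph{Second construction.} Start from $(c,c')$ and apply Lemma \ref{lem:bounce} a total of $n=\lceil2\sqrt{mS}\rceil$ times, with $2\delta=\pi/(2n)$. The unsteered rotation ends at position $c'$. Put $y=\rho a^n+\sqrt{1-\rho^2}\,v$ with $v$ fresh. Then $y$ has the required law, and the acceptance loss is at most $Cn/\sqrt\lambda\le\epsilon$. As before, $\E\|y-x\|^2\le Cn^2m\log\lambda\le Cm^2S\log\lambda$.
\end{pf}

\subsection{Attacks That Query Only Output Labels}
The resets above are not efficient. At fixed SNR we can omit them and obtain an algorithm. Like the boundary attack \cite{brendel}, it starts at the target and moves toward the attacked signal. Its running time does not depend on the volume of the target region.

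\begin{theorem}\label{thm:alg}
Let $A$ be chosen from a fixed class of VC dimension at most $d$, depending on the codewords in any way. Let $x$ be a signal with label $i\ne j$, and let $0<\epsilon\le1/2$. Given $x,c_i,c_j,\rho,d,\epsilon$ and membership queries to $A$, a randomized algorithm outputs $y$ with
\[
\Prob(y\in A)\ge\E\,T_\rho1_A(c_j)-\epsilon,\qquad\E\|y-x\|^2\le e^{CS}d\log(2d/\epsilon).
\]
It uses $e^{CS}\mathrm{poly}(N,d,1/\epsilon)$ queries and arithmetic operations.
\end{theorem}

\begin{pf}
Take $n=\lceil C_1NS/\epsilon\rceil$ and $\lambda=e^{C_1S}(d/\epsilon)^2$, with $C_1$ large, and put $s=(2S)^{-1/2}$. Sample standard Gaussian vectors $v_0,\dots,v_n$ conditioned on
\[
x-\rho c_i=sv_0+\frac s{\sqrt n}\sum_{k=1}^nv_k .
\]
Unconditionally, they are independent of each other and of $(A,c_i,c_j)$. Let $(a_k,b_k)$ be the rotation of $(c_j,c_i)$ by $\pi k/(2n)$. Define
\[
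p_k(z)=\int1_A\big(z+s\sqrt{2-k/n}\,u\big)\,\gamma(du).
\]

Start at $z_0=\rho c_j$. At step $k=0,\dots,n-1$, estimate $G_k=\lambda s\nabla p_k(z_k)$ from \eqref{eq:grad} with $\lceil\lambda^2N^2\rceil$ random queries. The estimate $\hat G_k$ has conditional mean squared error at most $1/N$. Set
\[
w_k=-\frac{\pi\rho}2\,\frac{(b_k\cdot\hat G_k)\hat G_k}{1+\|\hat G_k\|^2},\qquad
z_{k+1}=z_k+\rho(a_{k+1}-a_k)+\frac{w_k}n+\frac{s\,v_{k+1}}{\sqrt n}.
\]
Output $y=z_n+sv_0=x+\frac1n\sum_kw_k$.

We first bound the size. Put $\eta_k=|b_k\cdot\hat G_k|/(1+\|\hat G_k\|^2)^{1/2}$, so that $\|w_k\|\le2\eta_k$. The term $w_l/n$ amounts to shifting $v_{l+1}$ by $w_l/(s\sqrt n)$, a vector independent of $v_{l+1}$. Without these shifts, $b_k$ is standard and independent of $z_k$. By the chain rule and convexity, Lemma \ref{lem:width} applies to $(z_k,b_k)$ with $H=\frac Sn\sum_{l<k}\E\|w_l\|^2$. Since $\E\|b_k\|^2\|\hat G_k-G_k\|^2\le1$, we get
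\[
\E\eta_k^2\le\frac{32S}n\sum_{l<k}\E\eta_l^2+Cd\log\lambda .
\]
By induction, $\E\eta_k^2\le R^2:=Ce^{32S}d\log\lambda$. Hence $\E\|y-x\|^2\le4R^2$, which gives the stated bound.

We next bound the loss in acceptance. Averaging $p_{k+1}(z_{k+1})$ over $v_{k+1}$ gives exactly $p_k(z_k+\rho(a_{k+1}-a_k)+w_k/n)$. The gradient of $p_k$ has norm at most $C\sqrt S$, and its Hessian has operator norm at most $CS$. Also $\|w_k\|\le2\|b_k\|$. Taylor's formula therefore gives
\[
\E p_{k+1}(z_{k+1})-\E p_k(z_k)\ge\frac{1}{n\lambda s}\,\E\Big[G_k\cdot\Big(\frac{\pi\rho}2b_k+w_k\Big)\Big]-\frac{CNS}{n^2}.
\]
The vector in parentheses has norm at most $2\|b_k\|$. Its inner product with $\hat G_k$ is at most $2\eta_k$ in absolute value. So the total loss is at most $(2R+2)/(\lambda s)+CNS/n\le\epsilon$. Finally, $p_0(z_0)=T_\rho1_A(c_j)$ and $\E p_n(z_n)=\Prob(y\in A)$.
\end{pf}

\section{An Explicit Example}
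For linear compression, the $\sqrt{M/N}$ bound of \cite{xie} holds at every noise level. The following hashing classifier shows that nonlinear compression behaves differently.

\begin{theorem}\label{thm:example}
There is a constant $C_0$ such that the following holds for $S\ge C_0$ and $1\le M\le N$. For some $h:\R^N\to\mathbb Z^M$, the regions
\[
A(c)=\{y:\ h(y)\text{ and }h(\rho c)\text{ agree in at least }M/2\text{ coordinates}\}
\]
have these properties.\\
1) They form a class of VC dimension at most $CM\log(2M)$.\\
2) A signal with label $j$ lies in $A(c_j)$ with probability at least $0.99$.\\
3) A signal $x$ with label $i\ne j$ has $\dist(x,A(c_j))^2\ge\min\{N,MS\}/C$ with probability at least $0.99$.
\end{theorem}

\begin{pf}
Put $k=\lfloor\min\{N/M,S/C_0\}\rfloor$ and $\Delta=\sqrt k/2000$. We partition $\R^k$ by the ball carving of \cite{ccggp}. Centers arrive as a homogeneous Poisson process in space and time, and each point joins the first center within distance $\Delta/2$. The cells have diameter at most $\Delta$. Two points $z,z'$ are separated only if the first center in the union of their balls falls outside the intersection. The ratio of the volumes of the unit balls in dimensions $k-1$ and $k$ is at most $\sqrt k$. So separation has probability at most $4\sqrt k\,\|z-z'\|/\Delta$. Take $M$ disjoint blocks of $k$ coordinates, and let $h$ list the cell numbers of the blocks.

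1) On $n$ points, the regions cut out at most $(n+1)^M$ subsets. Shattering requires $2^n\le(n+1)^M$.

2) Noise changes the cell of a block with probability at most $8000\sqrt{k/S}$. This is at most $1/200$ for large $C_0$. Markov's inequality gives the claim on average over the partition. Fix a partition for which it holds.

3) Each block of $x-\rho c_j$ has law $\mathcal N(0,(1+\rho^2)I_k)$. The Chernoff bound $\Prob(\chi_k^2\le uk)\le(eu)^{k/2}$ shows that its norm is at most $2\Delta$ with probability at most $1/400$. So with probability at least $0.99$, fewer than $M/4$ blocks are this short. To enter $A(c_j)$, one must then move at least $M/4$ blocks by at least $\Delta$ each. The squared cost is at least $M\Delta^2/4\ge\min\{N,MS\}/C$.
\end{pf}

For $M=1$, place the cell numbers at distinct points of a circle. The regions then become linear tests on two features, and once $S\ge N$ they resist targeted attacks of size $\Omega(\sqrt N)$. So noise tolerance cannot be dropped from Theorem \ref{thm:main}. Up to logarithms, the radius in part 1) of that theorem has the optimal growth $\sqrt d$ for each fixed $S\ge C_0$, and the optimal growth $\sqrt S$ for each fixed $d$. We do not know whether $\sqrt{dS}$ suffices when both grow.

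\end{document}
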